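\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[]{Elementary proofs for kernel regression with locally stationary functional covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give elementary proofs of Kurisu's uniform convergence rate and central limit theorem for the Nadaraya--Watson estimator with a locally stationary functional covariate. The dependence of the covariates enters only through one variance bound and the definition of strong mixing. No exponential inequality, coupling or limit theorem for dependent variables is used. If the regression function has H\"older exponent $\beta\le1$ in the covariate, we obtain the rate on the whole time interval. For $\beta>1$ we show that the published rate can fail, and we prove it under a condition that is both necessary and sufficient.
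\end{abstract}

\maketitle

\section{Introduction}

Kernel smoothing is a basic way of regressing a scalar response on a curve. For stationary functional time series its theory can be found in Masry \cite{Ma05} and Ferraty and Vieu \cite{FeVi06}. Data whose law changes slowly are described by the local stationarity of Dahlhaus \cite{Da97}. We refer to Vogt \cite{Vo12} for regression on locally stationary vectors, to van Delft and Eichler \cite{vaEi18} for locally stationary curves, and to Tinio, Alaya and Bouzebda \cite{TiAlBo25} for conditional distributions given such curves.

Kurisu \cite{Ku22} studied the Nadaraya--Watson (NW) estimator $\hat m$ of a time-varying regression function $m$ when the covariate is locally stationary in a semi-metric space. The main result there, Theorem 3.1, is the rate
\begin{equation}\label{rate}
\sup_{u\in[C_1h,1-C_1h]}|\hat m(u,x)-m(u,x)|=O_p\left(\sqrt{\frac{\log T}{Th\phi(h)}}+h^{2\wedge\beta}\right),
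\end{equation}
where $h$ is the bandwidth, $\phi$ describes the small ball probabilities and $\beta$ is the H\"older exponent of $m$ in $x$. Theorem 3.2 of the same paper adds asymptotic normality.

The proof of \eqref{rate} in \cite{Ku22} follows the scheme of Hansen \cite{Ha08} and Vogt \cite{Vo12}. Every kernel average is shown to concentrate uniformly about its mean by Liebscher's exponential inequality for mixing arrays \cite{Li96}, with a variance estimate adapted from \cite{Ma05}. The bias is then split into four terms by means of an auxiliary kernel. Normality is obtained from big and small blocks and the Volkonskii--Rozanov inequality. Liebscher's inequality remains the tool in recent work on kernel averages \cite{MaTo26}, and we know of no other proof of \eqref{rate}.

Our aim is to show that none of these tools is needed. The proof rests on three observations.
\begin{enumerate}
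\item Given the covariates, the errors are independent. The noise in the numerator can therefore be compared with the \emph{observed} denominator, whatever the law of the covariates.
\item The denominator then needs only a lower bound. Its terms are nonnegative, so one well-populated block in each time window is enough. Chebyshev's inequality on a fixed number of blocks provides one.
\item The bias is $O(h^{1\wedge\beta})$ for every realization, which finishes the proof for $\beta\le1$. For $\beta>1$ one linear term remains. It carries a factor $h$, so second moments control its fluctuation uniformly.
\end{enumerate}

The statement in \cite{Ku22} needs two corrections. First, its proof uses without mention that the errors are centered, that the time kernel is nonnegative, and that the variables in the definition of local stationarity have bounded means. We make these hypotheses explicit, the last in a weaker form, and show that they cannot simply be dropped. Second, even with them, \eqref{rate} can be false for $\beta>1$. Under these hypotheses we prove \eqref{rate} in every case in which it is true.

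Several ingredients have a history. Conditioning on the design is classical \cite{GyKoKrWa02}. The closest form of our first observation is due to Bettinger, Portier and Saumard \cite[Theorems 2 and 4]{BePoSa26}, who treat independent data with sub-Gaussian errors. Amplifying Chebyshev's inequality over blocks is the idea behind the median of means \cite{NeYu83}, which Lovas and Tukora \cite{LoTu26} use to construct a robust variant of the NW estimator under strong mixing. That lower bounds for nonnegative sums do not require concentration is a theme of Mendelson \cite{Me15}. Our contribution is to combine these ideas into a proof for the ordinary NW estimator, and to determine when \eqref{rate} holds.

Section \ref{sec:set} describes the model and Section \ref{sec:main} states the results. They are proved in Appendix \ref{app:proofs}, with the help of two lemmas proved in Appendix \ref{app:tools}.

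\subsection{Notations}
Limits are taken as $T\to\infty$, and inequalities are asserted for large $T$. The letters $c,C$ denote positive constants that do not depend on $T$, on time indices or on rescaled time. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. The minimum of $a$ and $b$ is $a\wedge b$, and $I(\cdot)$ is an indicator. Results of \cite{Ku22} are numbered as in its arXiv version.

\section{Settings}\label{sec:set}

We recall the framework of \cite{Ku22}.

\subsection{Model}
Let $(\mathscr H,d)$ be a semi-metric space, so that $d$ is a metric except that distinct points may be at distance zero. We observe $X_{t,T}\in\mathscr H$ and
\[
Y_{t,T}=m(t/T,X_{t,T})+\sigma(t/T,X_{t,T})\varepsilon_t,\qquad t=1,\dots,T.
\]
The errors $\varepsilon_t$ are i.i.d.\ and independent of $X=(X_{t,T})_{t\le T}$. We abbreviate $X_t=X_{t,T}$ and $\sigma_t=\sigma(t/T,X_t)$.

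\subsection{Local stationarity}
\begin{definition}\label{def:ls}
The array $\{X_{t,T}\}$ is locally stationary with exponent $\rho>0$ if there are strictly stationary processes $\{X_t^{(u)}\}_{t\in\mathbb Z}$, $u\in[0,1]$, and positive variables $U_{t,T}^{(u)}$ with
\[
d\big(X_{t,T},X_t^{(u)}\big)\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}^{(u)}\quad\text{a.s.},\qquad \sup_{u,t,T}E\big[(U_{t,T}^{(u)})^\rho\big]<\infty .
\]
\end{definition}

\subsection{Mixing condition}
Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$ and $T$, all events $A$ determined by $(X_{s,T})_{s\le t}$, and all events $B$ determined by $(X_{s,T})_{s\ge t+k}$.

\section{Main results}\label{sec:main}

We first introduce the estimator and the assumptions, and then state the uniform rate and the central limit theorem. The point $x\in\mathscr H$ is fixed, and constants may depend on it.

\subsection{Kernel estimation for regression functions}
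Given kernels $K_1,K_2$ and a bandwidth $h=h_T\to0$, put
\[
z_t=z_t(u)=\frac{t/T-u}{h},\qquad k_t=K_2\Big(\frac{d(x,X_t)}h\Big),\qquad w_t=w_t(u)=K_1(z_t)k_t .
\]
The NW estimator is $\hat m(u,x)=\sum_tw_tY_{t,T}/\sum_tw_t$, where sums run over $1\le t\le T$. We set it to zero if the denominator vanishes. Otherwise
\begin{equation}\label{dec}
\hat m(u,x)-m(u,x)=\frac{S(u)+R(u)}{D(u)},
\end{equation}
where
\[
D(u)=\sum_tw_t,\qquad S(u)=\sum_tw_t\sigma_t\varepsilon_t,\qquad R(u)=\sum_tw_t\{m(t/T,X_t)-m(u,x)\}.
\]

\begin{assumption}\label{as:M}\leavevmode
\begin{enumerate}
\item[(M1)] Definition \ref{def:ls} holds, and $\alpha(k)\lesssim k^{-\gamma}$ for some $\gamma>2$.
\item[(M2)] There is a positive function $\phi$ such that, for all $u$ and all small $r>0$,
\[
F_u(r):=P\big(d(x,X_t^{(u)})\le r\big)\asymp\phi(r),\qquad \int_0^r\phi(v)\,dv\gtrsim r\phi(r).
\]
\item[(M3)] $P(d(x,X_s)\le h,\ d(x,X_t)\le h)\lesssim\phi(h)^2$ for $s\ne t$.
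\item[(M4)] $m(\cdot,x)\in C^2[0,1]$, and $|m(u,y)-m(u,x)|\le Cd(x,y)^\beta$ for all $u,y$, where $\beta>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:E}
$E\varepsilon_1=0$, $E|\varepsilon_1|^\zeta<\infty$ for some $\zeta>2$, and $c\le\sigma\le C$.
\end{assumption}

\begin{assumption}\label{as:K}
$K_1$ is nonnegative, even and Lipschitz, has integral one, and vanishes outside $[-C_1,C_1]$. $K_2$ vanishes on $[1,\infty)$ and is differentiable on $[0,1]$, where $-C\le K_2'\le-c$.
\end{assumption}

Throughout we write
\[
N=Th\phi(h),\qquad a=\sqrt{(\log T)/N},\qquad e_T=a+h^{2\wedge\beta},\qquad I_h=[C_1h,1-C_1h].
\]

\begin{assumption}\label{as:B}
{\rm(B1)} $Ta^\zeta\to0$; \ {\rm(B2)} $T^2h^3\to\infty$; \ {\rm(B3)} $(Th)^{\rho\wedge1}\phi(h)\to\infty$.
\end{assumption}

In particular $N\to\infty$ and $Th\to\infty$.

\begin{remark}[Comparison with the hypotheses of \cite{Ku22}]\label{rem:comp}
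Condition (R1) there can be written as
\[
h^{-1}T^{1+(\gamma+1)/\zeta}a^\gamma(\log T)^{\zeta_0(\gamma+1)}\to0\quad\text{for some }\zeta_0>0 .
\]
It implies $T^{\gamma/\zeta}a^\gamma\to0$, which is (B1). Condition (R2) there includes $Th^3\to\infty$, which implies (B2). Our other requirements are listed in \cite{Ku22}, apart from three that are used only in its proof.
\begin{itemize}
\item $E\varepsilon_1=0$, without which $m$ is not the regression function.
\item $K_1\ge0$, used there to bound the expected denominator from below.
\item (B3). The proof there uses $EU_{t,T}^{(t/T)}\lesssim1$, which corresponds to $\rho\ge1$, and then (B3) is automatic. For $\rho<1$ it is the analogue of the second condition in \cite[(15)]{Vo12}.
\end{itemize}
We do not need the continuity of $\sigma$, the summability condition (3.6), or the blocking Assumption 3.6 of \cite{Ku22}.
\end{remark}

\subsection{Uniform convergence rates for kernel estimators}
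The following estimates correspond to the three observations of the introduction. The third is needed only for $\beta>1$.

\begin{proposition}\label{prop:main}
Let Assumptions \ref{as:M}--\ref{as:B} hold.
\begin{enumerate}
\item[(i)] With probability tending to one, $|S(u)|\le Ca\{D(u)+N\}$ for all $u\in[0,1]$.
\item[(ii)] With probability tending to one, $D(u)\ge cN$ for all $u\in[0,1]$.
\item[(iii)] The process $G(u)=\sum_tz_t(w_t-Ew_t)$ satisfies $E\sup_{u\in[0,1]}G(u)^2\lesssim N/h$.
\end{enumerate}
\end{proposition}

The expected weights need not be balanced about $u$. The effect of this is measured by the deterministic quantities
\[
\Delta_T(u)=\frac{\partial_um(u,x)}{N}\sum_t\Big(\frac tT-u\Big)Ew_t(u),\qquad \bar\Delta_T=\max_{u\in I_h}|\Delta_T(u)| .
\]

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:M}--\ref{as:B} hold.
\begin{enumerate}
\item[(i)] We have $\sup_{u\in[0,1]}|\hat m(u,x)-m(u,x)|=O_p(a+h^{1\wedge\beta})$. In particular, \eqref{rate} holds if $\beta\le1$.
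\item[(ii)] For every $\beta>0$,
\[
\sup_{u\in I_h}|\hat m(u,x)-m(u,x)|=O_p(e_T+\bar\Delta_T),
\]
and \eqref{rate} holds if and only if $\bar\Delta_T=O(e_T)$.
\end{enumerate}
\end{theorem}

In finite dimensions, Vogt \cite[(C2)]{Vo12} assumes that the covariate density is differentiable in rescaled time. That condition has no counterpart in \cite{Ku22}. The following one serves the purpose, and it holds trivially for stationary covariates.

\begin{proposition}\label{prop:suff}
Let Assumptions \ref{as:M}--\ref{as:B} hold with $\beta>1$ and $\rho\ge1$. Suppose that
\begin{equation}\label{holder}
|F_u(r)-F_v(r)|\le C|u-v|^{(2\wedge\beta)-1}\phi(r)
\end{equation}
for all $u,v$ and all small $r$. Then $\bar\Delta_T\lesssim h^{2\wedge\beta}+h/N$, and hence \eqref{rate} holds.
\end{proposition}

The next result shows that the statement in \cite{Ku22} cannot be proved as printed.

\begin{proposition}\label{prop:counter}
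In each of the following cases there is a model with standard normal errors that satisfies Assumptions 3.1--3.6 of \cite{Ku22} and violates \eqref{rate}:
\begin{enumerate}
\item[(a)] $\beta>1$ is arbitrary, $K_1\ge0$ and $\rho\ge1$;
\item[(b)] $\beta=1$ and $K_1\ge0$, but {\rm(B3)} fails;
\item[(c)] $\beta=1$ and $\rho\ge1$, but $K_1$ changes sign.
\end{enumerate}
\end{proposition}

In case (a), the step of \cite{Ku22} that fails is the bound on $Q_4$ at the end of the proof of Theorem 3.1. Symmetry of $K_1$ does not cancel the linear term when $Ek_t/\phi(h)$ varies by a constant amount within one time window.

\subsection{Asymptotic normality for kernel estimators}
For fixed $u\in[0,1]$, define
\[
B_T=\frac{ER(u)}{ED(u)},\qquad V_T=\frac{N\Var S(u)}{(ED(u))^2}.
\]

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{as:M}--\ref{as:B} hold and let $E\varepsilon_1^2>0$. Then $V_T\asymp1$ and
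\[
\sqrt{N/V_T}\,\{\hat m(u,x)-m(u,x)-B_T\}\stackrel{d}{\to}\mathcal N(0,1).
\]
In particular, if $V_T\to V$, then $V>0$ and $\sqrt N\{\hat m(u,x)-m(u,x)-B_T\}\stackrel d\to\mathcal N(0,V)$. We always have $B_T=O(h^{1\wedge\beta})$, and $B_T=O(h^{2\wedge\beta})$ if and only if $\Delta_T(u)=O(h^{2\wedge\beta})$.
\end{theorem}

The centering is the same as in \cite[Theorem 3.2]{Ku22}, where $K_2$ is triangular and the existence of a limiting variance is presupposed. The variance is printed there with the factor $ED(u)/N$ in the denominator unsquared. This is a misprint, since replacing $\phi$ by $2\phi$ changes the normalization but not the printed expression.

\section{Concluding remarks}

For the NW estimator, a uniform lower bound on the denominator can replace uniform concentration of kernel averages. The argument uses the independence of errors and covariates, which is part of the model of \cite{Ku22}. It does not cover the autoregressions of \cite{Vo12}, and it bypasses the auxiliary result on general kernel averages in \cite[Proposition 3.1]{Ku22} without reproving it. Theorem \ref{thm:rate}(i) also shows that for $\beta\le1$ the rate holds up to $u=1$, the point relevant for forecasting, without boundary kernels.

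\appendix

\section{Proofs}\label{app:proofs}

Write $\phi=\phi(h)$. For each $u$, only $O(Th)$ indices satisfy $|z_t|\le C_1$. Lemma \ref{lem:mom} below gives $Ek_t\asymp Ek_t^2\asymp\phi$. It also gives
\begin{equation}\label{var}
\Var\Big(\sum_{t\in J}\xi_t\Big)\lesssim b^2N
\end{equation}
whenever $J$ is a deterministic set of $O(Th)$ indices and each $\xi_t$ is a function of $X_t$ with $|\xi_t|\le bk_t$.

\subsection{Proof of the uniform rate}

\begin{proof}[Proof of Proposition \ref{prop:main}]
(Step 1: the noise.) Let $\bar\varepsilon_t=\varepsilon_tI(|\varepsilon_t|\le1/a)$, and let $\bar S$ be $S$ with $\bar\varepsilon_t$ in place of $\varepsilon_t$. Then $P(\bar S\not\equiv S)\le Ta^\zeta E|\varepsilon_1|^\zeta\to0$. Since $\varepsilon_t$ is centered, $|E\bar\varepsilon_t|\le aE\varepsilon_1^2$.

The variables $y_t=\pm aw_t\sigma_t\bar\varepsilon_t$ are bounded by a constant, so $e^{y_t}\le1+y_t+Cy_t^2$. As $w_t^2\lesssim w_t$, there is a constant $C_0$ with
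\[
E[e^{y_t}\mid X]\le1+C_0a^2w_t\le e^{C_0a^2w_t}.
\]
The $y_t$ are independent given $X$, so $E\exp\{\pm a\bar S(u)-C_0a^2D(u)\}\le1$. Because $a^2N=\log T$, Markov's inequality shows that
\[
|\bar S(u)|\le C_0aD(u)+3aN
\]
with probability at least $1-2T^{-3}$. Hence this bound holds at all the points $u=j/T^2$, $1\le j\le T^2$, with probability at least $1-2/T$.

Moving $u$ by at most $T^{-2}$ changes each $w_t$ by $O(1/(T^2h))=o(1/T)$. It therefore changes $D$ by $o(1)$ and $\bar S$ by $o(1/a)$. Since $1/a\le aN$, this proves (i).

\smallskip
(Step 2: the denominator.) The kernel $K_1$ is at least some $c>0$ on an interval of length $\lambda>0$ in $(0,C_1)$, and on its mirror image. Use the first interval if $u\le1/2$ and the second otherwise. For every $u\in[0,1]$ this gives an interval $J_u\subset[0,T]$ of length $\lambda Th$ such that $K_1(z_t)\ge c$ for $t\in J_u$.

Put $q=\lceil\zeta/2\rceil$ and $\ell=\lfloor\lambda Th/(2q)\rfloor$, and consider the $O(1/h)$ blocks $(j\ell,(j+1)\ell]$ contained in $[0,T]$. The sum of $k_t$ over a block has mean $\asymp N$ and variance $\lesssim N$. Let $A_j$ be the event that the sum over block $j$ is less than half its mean. By Chebyshev's inequality, $P(A_j)\le C/N$. Applying the definition of $\alpha$ a total of $q-1$ times gives
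\[
P(A_j\cap A_{j+2}\cap\dots\cap A_{j+2q-2})\le(C/N)^q+q\alpha(\ell).
\]
The probability that this intersection occurs for some $j$ is thus at most a constant times
\[
h^{-1}\{N^{-q}+(Th)^{-2}\}\le Ta^\zeta+(T^2h^3)^{-1}\to0 .
\]
Outside that event, any $2q-1$ consecutive blocks include one on which $\sum k_t\gtrsim N$. Every $J_u$ contains $2q-1$ consecutive blocks, and all weights are nonnegative. This proves (ii).

\smallskip
(Step 3: the linear term.) We have $G(u)=\sum_tL(z_t)(k_t-Ek_t)$, where $L(z)=zK_1(z)$ is Lipschitz and vanishes outside $[-C_1,C_1]$. For almost every $u$, the derivative $G'(u)$ is the same sum with $-L'/h$ in place of $L$. By \eqref{var}, $EG(u)^2\lesssim N$ and $EG'(u)^2\lesssim N/h^2$. Now take expectations in the standard inequality
\[
\sup_{u\in[0,1]}G(u)^2\le\int_0^1G^2+2\int_0^1|GG'|
\]
and apply the Cauchy--Schwarz inequality to obtain (iii).
\end{proof}

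\begin{proof}[Proof of Theorem \ref{thm:rate}]
Parts (i) and (ii) of Proposition \ref{prop:main} give $\sup_u|S(u)|/D(u)=O_p(a)$. If $w_t\neq0$, then $|z_t|\le C_1$ and $d(x,X_t)\le h$. For such $t$, (M4) yields
\begin{equation}\label{taylor}
m(t/T,X_t)-m(u,x)=hz_t\,\partial_um(u,x)+O(h^{2\wedge\beta})=O(h^{1\wedge\beta})
\end{equation}
with nonrandom constants. Thus $|R|\lesssim h^{1\wedge\beta}D$, and (i) follows from \eqref{dec}.

Summing the first equality of \eqref{taylor} against the weights gives
\begin{equation}\label{Rexp}
R(u)=N\Delta_T(u)+h\,\partial_um(u,x)\,G(u)+O(h^{2\wedge\beta})D(u).
\end{equation}
By Proposition \ref{prop:main}(iii), $h\sup_u|G(u)|/N=O_p(\sqrt{h/N})=O_p(a)$. Hence, uniformly in $u$,
\begin{equation}\label{expansion}
\hat m(u,x)-m(u,x)=\frac{N}{D(u)}\Delta_T(u)+O_p(e_T).
\end{equation}
Together with Proposition \ref{prop:main}(ii), this proves the bound in (ii) and the sufficiency of $\bar\Delta_T=O(e_T)$.

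Conversely, assume \eqref{rate}, and let the nonrandom point $u_T\in I_h$ maximize $|\Delta_T|$. Markov's inequality gives $D(u_T)/N=O_p(1)$, so \eqref{expansion} at $u_T$ implies $\bar\Delta_T=O_p(e_T)$. As $\bar\Delta_T$ is deterministic, it is $O(e_T)$.
\end{proof}

\subsection{Proof of asymptotic normality}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We omit the argument $u$ and rescale $\sigma$ so that $E\varepsilon_1^2=1$. Let $Q=\sum_tw_t^2\sigma_t^2$, so that $\Var S=EQ$. Since $Ek_t\asymp Ek_t^2\asymp\phi$ and $K_1(z_t)\ge c$ on $J_u$, we have $ED\asymp EQ\asymp N$. Hence $V_T\asymp1$. The claims about $B_T$ follow from $|R|\lesssim h^{1\wedge\beta}D$ and from taking expectations in \eqref{Rexp}.

By \eqref{var}, $D$ and $Q$ have variance $O(N)$, so $D/ED\to1$ and $Q/EQ\to1$ in probability. The variable $R-B_TD$ is centered, and by \eqref{taylor} and \eqref{var} its variance is $O(h^{2(1\wedge\beta)}N)=o(N)$. On the event $D>0$, whose probability tends to one, we therefore have
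\[
\sqrt{N/V_T}\,(\hat m-m-B_T)=\frac{ED}{D}\cdot\frac{S+(R-B_TD)}{\sqrt{EQ}}=(1+o_p(1))\frac S{\sqrt Q}+o_p(1).
\]
Here $S/\sqrt Q=\sum_tc_t\varepsilon_t$, where the $c_t$ depend only on $X$, $\sum_tc_t^2=1$, and $\max_t|c_t|\lesssim Q^{-1/2}\to0$ in probability. By Lemma \ref{lem:lind}, the conditional characteristic function of this sum given $X$ converges in probability to that of $\mathcal N(0,1)$ at every point. Bounded convergence and Slutsky's lemma finish the proof.
\end{proof}

\subsection{Proofs concerning the hypotheses}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Let $p(u)=\int_0^1|K_2'(v)|F_u(vh)\,dv$, so that $p(u)\lesssim1$. By (M2) and the monotonicity of $F_u$, we have $\phi(vh)\lesssim\phi$ for $0<v\le1$. So \eqref{holder}, together with \eqref{pstar} and \eqref{approx} below, gives
\[
Ek_t=p(u)+O\big(h^{(2\wedge\beta)-1}\phi+(Th)^{-1}\big)\qquad\text{when }|z_t|\le C_1.
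\]
For $u\in I_h$, the quantity $(Th)^{-1}\sum_tL(z_t)$ is a Riemann sum of mesh $1/(Th)$ for $\int L=0$. As $L$ is Lipschitz with compact support, $\sum_tL(z_t)=O(1)$. Therefore
\[
|\Delta_T(u)|\lesssim\frac hN\Big|\sum_tL(z_t)Ek_t\Big|\lesssim\frac hN\big(1+Nh^{(2\wedge\beta)-1}\big).
\]
Since $h/N\le a$, Theorem \ref{thm:rate}(ii) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $\mathscr H=\mathbb R/\mathbb Z$ with the arc length distance, and let $\Lambda(z)=\max\{1-|z|,0\}$. Take
\[
x=0,\qquad m(u,y)=u,\qquad\sigma=1,\qquad K_2=\Lambda|_{[0,\infty)},\qquad\phi(r)=(2r)\wedge1,\qquad h=T^{-1/6}.
\]
Let $Z_t$ be i.i.d.\ with density $1+\frac12\operatorname{sgn}y$ on $(-\frac12,\frac12)$.

In all three examples the $X_{t,T}$ are independent in $t$ with densities at most $2$, and $X_t^{(u)}$ is a translate of $Z_t$. So the small ball conditions of \cite{Ku22} hold at every center and radius, and all mixing coefficients vanish. The function $m$ satisfies (M4) for every $\beta$. For $\beta\ge1$, the remaining moment and bandwidth conditions of \cite{Ku22} hold with, in its notation, $\gamma=11$, $\zeta=12$, $\nu=4$, $\delta=1$ and $v_T=\lceil\log T\rceil$. In particular, the denominator in its condition (R1) is of order $T^{3/2}$.

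(a) Let $K_1=\Lambda$, $X_t^{(u)}=Z_t-(u-\frac12)$ and $X_{t,T}=X_t^{(t/T)}$. Definition \ref{def:ls} holds with $U_{t,T}^{(u)}=1$. If $t/T=\frac12+hs$ with $s$ in a fixed bounded set, then
\[
Ek_t=h\int\Lambda(v)\Big\{1+\frac12\operatorname{sgn}(s+v)\Big\}dv=hg(s),\qquad g(s):=1+\int_0^s\Lambda(v)\,dv .
\]
Since $N=2Th^2$, we obtain
\[
\frac{\Delta_T(1/2)}{h}\to\frac12\int z\Lambda(z)g(z)\,dz=\frac7{120}.
\]
For $\beta>1$ we have $e_T=o(h)$, so \eqref{rate} fails by Theorem \ref{thm:rate}(ii). By Theorem \ref{thm:clt}, the bound $B_T=O(h^{2\wedge\beta})$ also fails at $u=\frac12$.

(b) Let $K_1=\Lambda$, $X_t^{(u)}=Z_t$ and $X_{t,T}=Z_t+\frac12I(d(0,Z_t)\le h)$. Definition \ref{def:ls} holds with $\rho=1/6$ and $U_{t,T}^{(u)}=1+TI(d(0,Z_t)\le h)$, because $E[(U_{t,T}^{(u)})^{1/6}]\le1+2hT^{1/6}=3$. Once $h<1/4$, no covariate lies within distance $h$ of $x$. All weights then vanish.

(c) Use the covariates of (a) and $K_1(z)=3\Lambda(z)-\Lambda(z-4)-\Lambda(z+4)$. Then
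\[
N^{-1}ED(\tfrac12+hs)\to\frac12\int K_1(z)g(z+s)\,dz,
\]
which equals $-1/4$ at $s=-2$ and $5/4$ at $s=2$. By \eqref{var}, with probability tending to one the continuous function $D$ is negative at $\frac12-2h$ and positive at $\frac12+2h$. Let $u_*$ be its first zero between these points; it depends only on $X$. By Proposition \ref{prop:main}(ii) for the kernel $|K_1|/5$, with probability tending to one some $w_t(u_*)$ is nonzero. The numerator of $\hat m$ at $u_*$ is then a nondegenerate normal variable given $X$, so it is almost surely nonzero. Hence $\hat m(\cdot,x)$ is unbounded near $u_*$.
\end{proof}

\section{Technical tools}\label{app:tools}

The first lemma contains all the moment calculations. The integral formula in its proof is standard (cf.\ \cite[Lemma 4.4]{FeVi06}), and the use of the exponent $\rho\wedge1$ comes from \cite{Vo12}.

\begin{lemma}\label{lem:mom}
Assume {\rm(M1)--(M3)}, {\rm(B3)} and the conditions on $K_2$. Then $Ek_t\asymp Ek_t^2\asymp\phi$. If $\xi_t$ is a function of $X_t$ and $|\xi_t|\le k_t$, then $\Var(\sum_{t\in J}\xi_t)\lesssim|J|\phi$ for every $J\subset\{1,\dots,T\}$.
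\end{lemma}

\begin{proof}
Let $k_t^*=K_2(d(x,X_t^{(t/T)})/h)$. Since $K_2(y)=\int_0^1|K_2'(v)|I(y\le v)\,dv$ for $y\ge0$, (M2) gives
\begin{equation}\label{pstar}
Ek_t^*=\int_0^1|K_2'(v)|F_{t/T}(vh)\,dv\asymp\phi .
\end{equation}
Also $(Ek_t^*)^2/F_{t/T}(h)\le E(k_t^*)^2\lesssim Ek_t^*$, the first inequality being Cauchy--Schwarz. So $E(k_t^*)^2\asymp\phi$. As $K_2$ is bounded and Lipschitz on $[0,\infty)$, and $1\wedge y\le y^{\rho\wedge1}$ for $y\ge0$,
\begin{equation}\label{approx}
E|k_t-k_t^*|\lesssim E\Big[1\wedge\frac{U_{t,T}^{(t/T)}}{Th}\Big]\lesssim(Th)^{-(\rho\wedge1)}=o(\phi).
\end{equation}
Since $|k_t^2-(k_t^*)^2|\lesssim|k_t-k_t^*|$, both moment estimates pass to $k_t$.

Now let $s\ne t$. By (M3),
\[
|\Cov(\xi_s,\xi_t)|\le E[k_sk_t]+Ek_s\,Ek_t\lesssim\phi^2 .
\]
With $M=K_2(0)$ we have $\xi_t+M=\int_{-M}^MI(\xi_t>y)\,dy$, which gives the classical bound
\[
|\Cov(\xi_s,\xi_t)|\le\int_{-M}^M\int_{-M}^M\big|\Cov\big(I(\xi_s>y),I(\xi_t>y')\big)\big|\,dy\,dy'\le4M^2\alpha(|s-t|).
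\]
The geometric mean of these two bounds is $\lesssim\phi|s-t|^{-\gamma/2}$, which is summable in the lag because $\gamma>2$. The diagonal terms satisfy $\Var\xi_t\le Ek_t^2\lesssim\phi$.
\end{proof}

\begin{lemma}\label{lem:lind}
Let $\varepsilon_t$ be i.i.d.\ with mean zero and variance one, and let $\theta\in\mathbb R$. As $\delta\to0$, we have $E\exp(i\theta\sum_tc_t\varepsilon_t)\to e^{-\theta^2/2}$ uniformly over finite real sequences with $\sum_tc_t^2=1$ and $\max_t|c_t|\le\delta$.
\end{lemma}

\begin{proof}
For each $\eta>0$,
\[
\sum_tE[c_t^2\varepsilon_t^2I(|c_t\varepsilon_t|>\eta)]\le E[\varepsilon_1^2I(|\varepsilon_1|>\eta/\delta)]\to0 .
\]
This is Lindeberg's condition. The central limit theorem for independent triangular arrays \cite[Theorem 27.2]{Bi95} therefore applies along every choice of such sequences with $\delta\to0$.
\end{proof}

\end{document}
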